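# A SHORT PROOF OF A CORRECTED RECOVERY BOUND FOR QUANTIZED DEEP SPECTRUM CARTOGRAPHY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Timilsina, Shrestha, and Fu stated an error bound for maximum likelihood estimation (MLE) of a bounded radio map, assuming a Lipschitz generative prior and dithered, quantized reports from uniformly sampled locations. Their analysis rests on Rademacher complexity and Dudley's entropy integral. This work gives a short proof that needs neither. The log-likelihood is linear in the histogram of the reports, so the Cauchy–Schwarz inequality controls it over a whole cell of a coarse cover. McDiarmid's inequality and a union bound finish the argument. The printed bound requires a correction: it divides the statistical error by the number $K$ of frequency bins, and a counterexample shows that no divisor tending to infinity with $K$ is valid in general. We prove the bound without that divisor, with the same complexity parameter and with constants that depend only on the quantizer and the bound on the map's entries.

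**Index Terms**— Radio maps, spectrum cartography, quantized data, deep generative model, bounded differences.

## 1. INTRODUCTION

In spectrum cartography (SC), a fusion center estimates received power over space and frequency from the reports of a few sensors. Recovery guarantees for real-valued reports were obtained under a tensor model in [1] and under a learned generative model in [2]. The work in [3] extended the second guarantee to quantized reports. Its main theorem bounds the mean squared error (MSE) of the MLE, even when the generative model is inexact.

The proof, sketched in [3] and developed in [4], bounds a Kullback–Leibler (KL) divergence by estimation, generalization, and approximation terms. It controls the generalization term by a Rademacher complexity, estimates that complexity by Dudley's integral, and returns to the MSE through the Hellinger distance. We know of no simpler proof in the literature.

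In this work, we use the fact that quantized data are summarized by a finite histogram. The mean squared Euclidean error of this histogram is at most $1/(NK)$ for $N$ independent reports, however large the grid is. This one variance computation replaces symmetrization, contraction, and chaining. It also allows a cover whose radius does not shrink with $N$, so no extra $\log N$ factor appears.

We do not prove the inequality exactly as printed in [3], because it is false (Section 4). For bounded nonnegative maps, we prove it with its first two constants multiplied by $K$, and with all constants allowed to depend on the quantizer. Both changes are shown to be needed. The dependence on the remaining model parameters, the sample size, and the confidence level is unchanged.

## 2. PROBLEM STATEMENT AND BACKGROUND

Let $X^\natural\in[0,\alpha]^{I\times J\times K}$ be the true map, and write
$$\mathrm{MSE}(X)=\|X-X^\natural\|_F^2/(IJK).$$
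We use $\|\cdot\|_\infty$ for the largest absolute entry and $\circ$ for the outer product. Logarithms are natural.

Let $g:\mathbb R^D\to\mathbb R^{I\times J}$ be $P$-Lipschitz from the Euclidean norm to the Frobenius norm. For positive $\alpha,\beta,\kappa,\zeta,P$, the model set is
$$\mathcal X=\Big\{X=\sum_{r=1}^R g(z_r)\circ c_r\ \Big|\ 0\le X\le\alpha,\ \|z_r\|_2\le\zeta,\ \|g(z_r)\|_F\le\beta,\ \|c_r\|_2\le\kappa,\ c_r\ge0\Big\}.$$
This is the solution set of [3], with the nonnegativity imposed there made explicit.

The quantizer has an offset $a>0$, a dither variance $\sigma^2>0$, and thresholds $-\infty=b_0<b_1<\dots<b_Q=\infty$, where $Q\ge2$. It adds $\mathcal N(0,\sigma^2)$ noise to $\log(x+a)$ and returns the index of the resulting bin. Thus the input $x$ produces the symbol $q$ with probability
$$p_q(x)=\Phi\Big(\frac{b_q-\log(x+a)}{\sigma}\Big)-\Phi\Big(\frac{b_{q-1}-\log(x+a)}{\sigma}\Big),$$
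where $\Phi$ is the standard Gaussian distribution function.

The locations $(i_s,j_s)$, $s\in[N]$, are drawn uniformly with replacement, independently of the dither. Sensor $s$ quantizes the fiber $X^\natural(i_s,j_s,:)$ and sends $y_s\in[Q]^K$. Since locations can repeat, the model of [3] has two readings, and we cover both:

- **(a)** The dither is independent across sensors and frequencies.
- **(b)** The dither is independent across entries of the map, so co-located sensors send the same word. Here we assume $N\le IJ$, which includes the regime $N\ll IJ$ of [3].

With $\ell_q=-\log p_q$, the MLE is any
$$X^\star\in\arg\min_{X\in\mathcal X}F(X),\qquad F(X)=\sum_{s=1}^N\sum_{k=1}^K\ell_{y_s(k)}\big(X(i_s,j_s,k)\big).$$

### 2.1. The Stated Guarantee

Set $A=3\sqrt R(\beta+\kappa)\kappa$ and $B=3\sqrt R(\beta+\kappa)P\zeta$. The complexity parameter of [3] is
$$\tau=1+3\sqrt T,\qquad T=K\log A+D\log B.$$
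We assume $T\ge0$, which only says that $\tau$ is real. Theorem 1 of [3] asserts that if $X^\natural$ is within Frobenius distance $\nu$ of $\mathcal X$, then with probability at least $1-\delta$,
$$\mathrm{MSE}(X^\star)\le\frac{C_1\sqrt R\,\tau+C_2\sqrt{8\log(1/\delta)}}{K\sqrt N}+C_3\nu,\tag{1}$$
with constants that do not depend on $K$.

### 2.2. Related Analyses and Tools

The closest work is [4]. Its proof is reused for untrained priors in [5, Proposition 2], where the covering-number term carries no factor $1/K$. The recent work in [6] analyzes a different estimator, posterior sampling.

Several ideas below are borrowed. Passing from the likelihood to the MSE through a KL divergence follows quantized matrix completion [7, 8]. Covering a generator's range through its latent space follows [9], and the cover of $\mathcal X$ is that of [2, 4]. Concentration on cells followed by a union bound is a standard device. Our Cauchy–Schwarz step is analogous to the usual estimate for norm-bounded linear classes [10]. We apply it directly to the histogram, which absorbs the nonlinearity of the loss.

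The proof cites three textbook facts.

- **Pinsker's inequality** [11]. Probability vectors $u,v$ satisfy $\mathrm{KL}(u\|v)\ge2(u_1-v_1)^2$.
- **McDiarmid's inequality** [11]. Let $W$ be a function of $n$ independent variables that changes by at most $d$ when one variable is replaced. Then $\mathbb P(W>\mathbb EW+t)\le e^{-2t^2/(nd^2)}$ for $t\ge0$.
- **The volume bound** [12]. If $3\rho/\epsilon\ge1$, a Euclidean ball of radius $\rho$ in $\mathbb R^m$ is covered by at most $(3\rho/\epsilon)^m$ balls of radius $\epsilon$. (For $\epsilon\ge\rho$, one ball suffices.)

## 3. PROPOSED APPROACH

### 3.1. Histogram Representation

Each $p_q$ is smooth and positive on $[0,\alpha]$, and $p_1'<0$ there. Hence
$$L=\max_q\max_{[0,\alpha]}|\ell_q'|<\infty,\qquad \mu=2\min_{[0,\alpha]}(p_1')^2>0.$$
These numbers depend only on the quantizer and $\alpha$. We extend each $\ell_q$ to $\mathbb R$ by keeping it constant on either side of $[0,\alpha]$, so that it is $L$-Lipschitz everywhere.

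A *report* is a location $(i,j)$ together with a word $y\in[Q]^K$. Encode it as the $I\times J\times K\times Q$ array $U$ that equals $1/K$ at the $K$ positions $(i,j,k,y(k))$ and zero elsewhere. The *histogram* of $n$ reports is $H=\frac1n\sum_sU_s$. Its entries are nonnegative and sum to one. Since $\|U_s\|_F^2=1/K$, independent reports satisfy
$$\mathbb E\|H-\mathbb EH\|_F^2=\frac1{n^2}\sum_s\mathbb E\|U_s-\mathbb EU_s\|_F^2\le\frac1{nK}.\tag{2}$$

For a tensor $X$, define the array of excess losses
$$\Lambda(X)(i,j,k,q)=\ell_q(X(i,j,k))-\ell_q(X^\natural(i,j,k)).$$
The Lipschitz property gives
$$\|\Lambda(X)\|_\infty\le L\|X-X^\natural\|_\infty,\qquad\|\Lambda(X)-\Lambda(X')\|_F\le L\sqrt Q\,\|X-X'\|_F.\tag{3}$$

For the histogram $H$ of the $N$ sensor reports,
$$\langle H,\Lambda(X)\rangle=\frac{F(X)-F(X^\natural)}{NK},$$
so $X^\star$ minimizes $\langle H,\Lambda(X)\rangle$ over $\mathcal X$. The mean of this histogram is $\Pi(i,j,k,q)=p_q(X^\natural(i,j,k))/(IJK)$. For $X\in\mathcal X$, Pinsker's inequality and the mean value theorem give
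$$\langle\Pi,\Lambda(X)\rangle=\frac1{IJK}\sum_{i,j,k}\mathrm{KL}\big(p(X^\natural(i,j,k))\,\big\|\,p(X(i,j,k))\big)\ge\mu\,\mathrm{MSE}(X).\tag{4}$$

### 3.2. Uniform Deviation

It remains to compare $H$ with its mean.

**Lemma 1** *Let $H$ be the histogram of $n$ independent reports, not necessarily identically distributed, and let $\xi=\mathbb EH-H$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_{X\in\mathcal X}\langle\xi,\Lambda(X)\rangle\le\Delta_n(\delta):=\frac L{\sqrt n}\Big[(2\sqrt Q+\alpha)\sqrt R\,\tau+\alpha\sqrt{2\log(1/\delta)}\Big].$$

*Proof:* For $\mathcal C\subseteq\mathcal X$, write $W_{\mathcal C}=\sup_{X\in\mathcal C}\langle\xi,\Lambda(X)\rangle$. We claim that $\mathcal X$ is a union of at most $e^{RT}$ nonrandom cells $\mathcal C$, each satisfying
$$\mathbb EW_{\mathcal C}\le L(2\sqrt Q+\alpha)\sqrt{R/n}.\tag{5}$$

The claim implies the lemma. By (3), $|\langle U_s,\Lambda(X)\rangle|\le L\alpha$ on $\mathcal X$, so replacing one report changes $W_{\mathcal C}$ by at most $2L\alpha/n$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta$, every cell satisfies
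$$W_{\mathcal C}\le\mathbb EW_{\mathcal C}+L\alpha\sqrt{2\big(RT+\log(1/\delta)\big)/n}\le\Delta_n(\delta).$$
We now prove the claim.

*Main case: $A,B\ge1$.* Put $\epsilon=1/(\sqrt R(\beta+\kappa))$. Cover the ball $\|c\|_2\le\kappa$ by at most $A^K$ balls of radius $\epsilon$. Cover the ball $\|z\|_2\le\zeta$ by at most $B^D$ balls of radius $\epsilon/P$. Choose one ball for each $c_r$ and each $z_r$, and let a cell consist of the maps in $\mathcal X$ that have feasible parameters in those balls.

There are at most $(A^KB^D)^R=e^{RT}$ nonempty cells. Two maps in the same cell satisfy
$$\|X-X'\|_F\le\sum_r\big(\kappa\|g(z_r)-g(z_r')\|_F+\beta\|c_r-c_r'\|_2\big)\le2R(\beta+\kappa)\epsilon=2\sqrt R.$$
Fix $X'\in\mathcal C$. By Cauchy–Schwarz and (3),
$$W_{\mathcal C}\le\langle\xi,\Lambda(X')\rangle+2L\sqrt{QR}\,\|\xi\|_F.$$
The first term has mean zero. Hence (2) gives
$$\mathbb EW_{\mathcal C}\le2L\sqrt{QR/(nK)},\tag{6}$$
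which implies (5).

*Degenerate case: $A<1$ or $B<1$.* The volume bound no longer applies, but the single cell $\mathcal X$ suffices. If $A<1$, every $X\in\mathcal X$ has $\|X\|_F\le R\beta\kappa\le\sqrt R$. If $B<1$, then $\|X-g(0)\circ\sum_rc_r\|_F\le RP\zeta\kappa\le\sqrt R$.

In either case, there is a fixed matrix $S$ such that every $X\in\mathcal X$ is within Frobenius distance $\sqrt R$ of $S\circ c$ for some $c\ge0$. We may take either $S=0$ and $c=0$, or $\|S\|_\infty=1$. Since $\|X\|_\infty\le\alpha$, we then have $c\in[0,\alpha+\sqrt R]^K$.

Write $\langle\xi,\Lambda(S\circ c)\rangle=\sum_kG_k(c(k))$, where $G_k$ collects the terms at frequency $k$. Each $G_k$ is continuous and piecewise smooth, and $\mathbb EG_k(0)=0$. Apart from finitely many $t$, the derivative $G_k'(t)$ is a centered average of $n$ independent variables, each bounded by $L/K$ before centering. Thus $\mathbb E|G_k'(t)|\le L/(K\sqrt n)$, and
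$$\mathbb E\max_{0\le t\le\alpha+\sqrt R}G_k(t)\le\int_0^{\alpha+\sqrt R}\mathbb E|G_k'(t)|\,dt\le\frac{L(\alpha+\sqrt R)}{K\sqrt n}.$$
Sum over $k$, and bound $\langle\xi,\Lambda(X)-\Lambda(S\circ c)\rangle$ by Cauchy–Schwarz as before. This gives $\mathbb EW_{\mathcal X}\le L(\alpha+\sqrt R+\sqrt{QR})/\sqrt n$, which implies (5). ∎

### 3.3. Performance Characterization

**Theorem 1** *In the setting of Section 2, assume that $X^\natural\in[0,\alpha]^{I\times J\times K}$, that $T\ge0$, and that (a) or (b) holds. Suppose that some $\widetilde X\in\mathcal X$ satisfies $\|\widetilde X-X^\natural\|_\infty\le\nu$, which holds in particular if $\|\widetilde X-X^\natural\|_F\le\nu$. For $\delta\in(0,1)$, with probability at least $1-\delta$, every MLE satisfies*
$$\frac{\|X^\star-X^\natural\|_F^2}{IJK}\le\frac{C_1\sqrt R\,\tau+C_2\sqrt{8\log(1/\delta)}}{\sqrt N}+C_3\nu,\tag{7}$$
*where $C_1=2L(2\sqrt Q+3\alpha)/\mu$, $C_2=L\alpha/\mu$, and $C_3=L/\mu$.*

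*Proof:* Optimality and (3) give $\langle H,\Lambda(X^\star)\rangle\le\langle H,\Lambda(\widetilde X)\rangle\le L\nu$. Combining this with (4),
$$\mu\,\mathrm{MSE}(X^\star)\le L\nu+\sup_{X\in\mathcal X}\langle\Pi-H,\Lambda(X)\rangle.$$
Under (a), Lemma 1 bounds the supremum by $\Delta_N(\delta)$ with probability at least $1-\delta$.

Under (b), let $\bar H$ be the histogram of the $IJ$ independent reports obtained by quantizing every fiber once. Then $\mathbb E\bar H=\Pi$. Given the dither, $H$ is the histogram of $N$ independent reports and has mean $\bar H$. Apply Lemma 1 to $\Pi-\bar H$, and conditionally to $\bar H-H$, each with $\delta/2$. Since $IJ\ge N$, the supremum is at most $2\Delta_N(\delta/2)$ with probability at least $1-\delta$.

The latter bound covers both cases. Now (7) follows from $\sqrt{2\log(2/\delta)}\le2+\sqrt{2\log(1/\delta)}$ and $\sqrt R\,\tau\ge1$. ∎

The two parts of $\tau=1+3\sqrt T$ have separate origins. The first pays for moving inside a cell, and the second for the number of cells.

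**Remark 1 (When the divisor $K$ is valid).** Suppose also that $\kappa\ge1$, $P\zeta\ge1$, and $\sum_kX(i,j,k)\le\alpha$ at every location for all $X\in\mathcal X\cup\{X^\natural\}$. Then $|\langle U_s,\Lambda(X)\rangle|\le2L\alpha/K$, so $2\alpha/K$ replaces $\alpha$ in the McDiarmid step. Moreover, $A,B\ge3$ and $T\ge K$, so (6) is at most $2L\sqrt{QRT}/(K\sqrt n)$. Lemma 1 therefore holds with $2\Delta_n(\delta)/K$. The printed bound (1) follows, with our $C_1$ and $C_2$ doubled.

**Remark 2 (Boundedness of the true map).** The statement in [3] does not list the hypothesis $X^\natural\le\alpha$. Some restriction is needed, since the MSE grows quadratically in $\nu$ as $X^\natural$ is scaled up. The hypothesis can be replaced by $\|\widetilde X-X^\natural\|_F\le\nu\le IJK$, with larger constants. For $\nu\le1$, run the proof with $\alpha+1$ as the bound on all entries. For $1<\nu\le IJK$, we have directly $\mathrm{MSE}(X^\star)\le2\alpha^2+2\nu^2/(IJK)\le(2\alpha^2+2)\nu$.

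## 4. COUNTEREXAMPLES

This section shows that the changes from (1) to (7) are needed. Both examples apply under (a) and under (b).

**The Divisor $K$.** Additional frequency bins reveal nothing about an unvisited location when the prior leaves that location free. The following is the standard no-free-lunch argument [13], adapted to $\mathcal X$.

**Proposition 1** *Fix any quantizer, $\alpha=1$, and $K\ge1$. For every $N$, there is an instance with $R=D=1$, $IJ=2N$, and $\nu=0$ such that*
$$\mathbb P\big(\mathrm{MSE}(X^\star)>1/16\big)\ge1/16.$$
*Along these instances, $\tau/\sqrt N\to3\sqrt{2\log2}$ as $N\to\infty$.*

*Proof:* Put $m=IJ=2N$. Let $g(1),\dots,g(2^m)$ list all binary $I\times J$ matrices. Interpolate linearly between consecutive integers, and keep $g$ constant on either side of $[1,2^m]$. Take $P=\beta=\sqrt m$, $\zeta=2^m$, and $\kappa=\sqrt K$. Then $\mathcal X$ contains $S\circ\mathbf 1$ for every binary matrix $S$. Also, $T=2N\log2+O(\log N)$ for fixed $K$, which gives the stated limit.

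Draw $S$ uniformly and set $X^\natural=S\circ\mathbf 1$. At least half of the locations are unvisited. Given the data, $S$ is a fair bit at each of them, so any estimate has expected squared error at least $1/4$ on each entry there. Hence $\mathbb E\,\mathrm{MSE}(X^\star)\ge1/8$, and the same holds for some fixed $S$. Since the MSE is at most one,
$$1/8\le\mathbb E\,\mathrm{MSE}(X^\star)\le1/16+\mathbb P\big(\mathrm{MSE}(X^\star)>1/16\big).\qquad∎$$

Take $\delta=1/20$ and let $N\to\infty$. The right side of (1) tends to $3C_1\sqrt{2\log2}/K$, which is below $1/16$ for large $K$. Thus (1) is false. The same argument excludes every divisor that tends to infinity with $K$.

**Dependence on the Quantizer.** In [3], $C_2$ is said to depend only on $\sigma^2$ and $\alpha$. It must also depend on the offset and the thresholds. Take $K=R=D=P=\zeta=1$, $IJ=N$, $\beta=\sqrt N$, and $\kappa=\alpha$, and let $g$ always return the all-ones matrix. Then $\mathcal X$ contains the constant maps $0$ and $\alpha$, and $\tau=O(\sqrt{\log N})$.

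Given $\eta>0$, a large enough $a$ or $b_1$ makes one symbol have probability at least $e^{-\eta}$ throughout $[0,\alpha]$. Under either map, and for any locations, all sensors then send this symbol with probability at least $e^{-\eta N}$. The estimate computed from such data has MSE at least $\alpha^2/4$ for one of the two maps. So, for one fixed map, this error occurs with probability at least $e^{-\eta N}/2$. Taking $\delta=e^{-\eta N}/3$ and $N\to\infty$ forces $C_2\ge\alpha^2/(4\sqrt{8\eta})$, where $\eta$ is arbitrary.

## 5. CONCLUSION

For bounded maps, Lipschitz generators, and uniform sampling, the recoverability of quantized deep SC follows from a variance bound for a histogram, one coarse cover, and McDiarmid's inequality. The argument retains the complexity parameter of [3] whenever that parameter is real. The printed divisor $K$ is invalid in general. It can be restored when the total power at each location is bounded and $\kappa,P\zeta\ge1$.
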